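\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bfseries Weak Noise Brings Hegselmann-Krause Dynamics on Connected Networks to Local Quasi-Consensus in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise is known to drive the Hegselmann-Krause (HK) model to quasi-consensus when every agent can observe every other. This paper studies the model on an arbitrary connected social network, with $n$ agents, opinions on the real line and confidence threshold $\epsilon$. The noises are independent, zero-mean and sub-Gaussian, with strength $\sigma$ and variance comparable to $\sigma^2$. Suppose that the degrees are bounded and that adjacent opinions initially differ by at most $n^2\epsilon$. We prove that if $\sigma\le c\epsilon/\sqrt{\log n}$, then with high probability all adjacent agents are within the confidence threshold from time $n^8\epsilon^2/\sigma^2$ until time $\exp(c\epsilon^2/\sigma^2)$. For Gaussian noise this order of strength is sharp on every such network: if $\sigma\ge\epsilon/\sqrt{\log n}$, then with high probability no such state occurs in the first $\exp(c\sqrt n)$ steps. In the weak-noise range with Gaussian noise, the cover time of the network determines the order of the strength below which all opinions, adjacent or not, lie within $\epsilon$ of one another. The positive result extends to unbounded degrees, with constants depending polynomially on the maximum degree.
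\end{abstract}

\section{Introduction}

A basic question about multi-agent systems is when local interactions produce global agreement. The question is hardest when the interaction graph depends on the state, since connectivity must then be proved and cannot be assumed. The Hegselmann-Krause (HK) model of opinion dynamics \cite{HK} is the standard example. Each agent averages the opinions within distance $\epsilon$ of its own, and the population often splits into groups that never interact again.

Simulations showed that randomness can undo this fragmentation \cite{Mas,Pineda}. Su, Chen and Hong \cite{SCH} proved it for opinions in $[0,1]$: noise bounded by $\epsilon/2$ almost surely leads to quasi-consensus in finite time, and $\epsilon/2$ is critical. The theory was later developed for the real line \cite{SGCC}, for heterogeneous thresholds \cite{CSDH} and for higher dimensions \cite{SJYC}. Continuous-time mean-field versions were studied in \cite{WLEC,GPY}.

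These works leave two questions that matter for any use of noise as an intervention. The first concerns time. The proofs in \cite{SCH,SGCC,SJYC} wait until the noises of all agents point in favorable directions, an event of exponentially small probability in $n$. The second concerns who can observe whom. In all of these works any two agents may interact, whereas real individuals have few acquaintances. The HK model on a social network was introduced by Fortunato \cite{Fortunato}, and its noise-free convergence was analyzed in \cite{BS,PFT}. Noisy averaging on a fixed graph is also well understood \cite{XBK,JO}, but there no link is ever lost.

The main obstacle on a network is that agreement is not absorbing. A new link pulls on its endpoints and may break other links, and the noise may break links too. Without noise, an energy function bounds the number of such events \cite{PFT}. With noise of strength $\sigma$, the energy carried by the fluctuations is of order $n\sigma^2$ on a sparse network. This exceeds the energy $\epsilon^2$ of a link as soon as $\sigma\gg\epsilon/\sqrt n$.

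The main contribution of this paper is to show that noise nevertheless restores every link in polynomial time. On connected networks of bounded degree, with opinions on the real line and adjacent initial opinions at most $n^2\epsilon$ apart, this holds with high probability for nondegenerate sub-Gaussian noise up to a strength of order $\epsilon/\sqrt{\log n}$. For Gaussian noise this order cannot be improved on any such network. The key step is a bound on the number of changes of the interaction graph. We show that each history of changes can draw energy from the noise only through a subspace of low dimension, and that there are too few histories for the noise to have a large component in any of these subspaces.

Section \ref{s:model} describes the model and Section \ref{s:crit} states the result for Gaussian noise. Sections \ref{s:suff} and \ref{s:nec} prove a sufficient and a necessary condition. Section \ref{s:global} treats the spread of the whole population, and Section \ref{s:concl} concludes. The bound on the number of changes is proved in the Appendix.

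\section{HK Models on Networks}\label{s:model}

Let $G=(\V,\Ed)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges and degrees at most $\Delta$. Agent $i$ has opinion $x_i(t)\in\mathbb R$, the initial state $x(0)$ is deterministic, and
\begin{equation}\label{model}
x_i(t+1)=|\mathcal N_i(t)|^{-1}\sum_{j\in\mathcal N_i(t)}x_j(t)+\xi_i(t+1),
\end{equation}
where
\[
\mathcal N_i(t)=\{i\}\cup\{j:\ ij\in\Ed,\ |x_i(t)-x_j(t)|\le\epsilon\}.
\]
For the complete graph this is the model of \cite{SGCC}, that is, the model of \cite{SCH} without truncation to $[0,1]$. An edge $ij$ is \emph{active} at time $t$ if $|x_i(t)-x_j(t)|\le\epsilon$. The active edges form the \emph{influence graph} on $\V$.

Throughout, the noises $\xi_i(t)$, $i\in\V$, $t\ge1$, are independent, and for some $\sigma>0$ and $\kappa\in(0,1]$,
\begin{equation}\label{noise}
Ee^{\lambda\xi_i(t)}\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb R,\qquad E\xi_i^2(t)\ge\kappa\sigma^2 .
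\end{equation}
They have zero mean, but need not be symmetric or identically distributed. Condition (\ref{noise}) holds for $N(0,\sigma^2)$ with $\kappa=1$. It also holds for every zero-mean noise bounded by $\sigma$ with variance at least $\kappa\sigma^2$.

We write $\F_t$ for the $\sigma$-algebra generated by the noises up to time $t$, $\|\cdot\|$ for the Euclidean norm, and $\osc x=\max_ix_i-\min_ix_i$. The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

\section{Critical Noise for Quasi-Consensus}\label{s:crit}

On a network, the quasi-consensus of \cite{SCH} has two versions, which coincide on the complete graph.

\begin{defn}
Let
\[
d_\Ed(t)=\max_{ij\in\Ed}|x_i(t)-x_j(t)|,\qquad d_\V(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|.
\]
(i) The system is in \emph{local quasi-consensus} at time $t$ if $d_\Ed(t)\le\epsilon$, that is, if the influence graph is all of $G$.\\
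(ii) It is in \emph{global quasi-consensus} at time $t$ if $d_\V(t)\le\epsilon$.
\end{defn}

Neither state can last forever under Gaussian noise. We therefore ask whether it is reached quickly and then kept for a much longer time. We begin with the simplest form of the answer.

\begin{thm}\label{t:main}
For every $\Delta$ there is $c_\Delta>0$ with the following property. Let the noises be i.i.d.\ $N(0,\sigma^2)$ and let $d_\Ed(0)\le n^2\epsilon$. With probability tending to $1$ as $n\to\infty$, uniformly in $G$, $x(0)$, $\epsilon$ and $\sigma$:\\
(i) if $0<\sigma\le c_\Delta\epsilon/\sqrt{\log n}$, the system (\ref{model}) is in local quasi-consensus at every time
\[
n^8\epsilon^2/\sigma^2\le t\le\exp(c_\Delta\epsilon^2/\sigma^2);
\]
(ii) if $\sigma\ge\epsilon/\sqrt{\log n}$, it is in local quasi-consensus at no time $1\le t\le\exp(c_\Delta\sqrt n)$.
\end{thm}

\begin{proof}
Take $c_\Delta=c/\Delta^4$, where $c\le1/80$ is the constant of Theorem \ref{t:suff} for $\kappa=1$. Part (i) follows from that theorem with $T=\lceil n^8\epsilon^2/\sigma^2\rceil$; the range of times is nonempty by Remark \ref{r:window}. Part (ii) follows from Theorem \ref{t:nec} and a union bound over $t$.
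\end{proof}

\begin{rem}
For bounded degrees, the order $\epsilon/\sqrt{\log n}$ of the critical strength does not depend on the shape of the network. It is the same for paths, trees, lattices and expanders. The shape does matter for global quasi-consensus, as Section \ref{s:global} shows.
\end{rem}

\section{A Sufficient Condition for Local Quasi-Consensus}\label{s:suff}

The main result allows general noise and arbitrary degrees.

\begin{thm}\label{t:suff}
Assume (\ref{noise}). There are constants $c\in(0,1/80]$ and $C$, depending only on $\kappa$, such that the following holds whenever
\begin{equation}\label{small}
\sigma\le\frac{c\,\epsilon}{\Delta^3\sqrt{\log n}} .
\end{equation}
Let $x(0)\in\mathbb R^n$ be arbitrary, and put
\[
\rho=\frac{d_\Ed(0)}{\epsilon},\qquad T_0=\Delta^8n^3(n^2+\rho)^2\frac{\epsilon^2}{\sigma^2},\qquad T_1=\exp\Big(\frac{c\,\epsilon^2}{\Delta^4\sigma^2}\Big).
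\]
Then for every integer $1\le T\le T_1$,
\[
P\{d_\Ed(t)\le\epsilon\text{ for all }T\le t\le T_1\}\ge1-C\sqrt{T_0/T}.
\]
\end{thm}

\begin{rem}\label{r:window}
Condition (\ref{small}) gives $\log T_1\ge c^{-1}\Delta^2\log n$. Hence $n\le T_1^c$, and both $\Delta^2$ and $1/c$ are at most $2\log T_1$. If $\rho\le n^2$, it follows that $T_0\le2^9T_1^{7c}(\log T_1)^8$. Since $T_1\ge2^{1/c}$, we may and do take $c$ so small that this implies $T_0\le\sqrt{T_1}$.
\end{rem}

By scaling, we take $\epsilon=1$ in the rest of this section and in the Appendix. Orient the edges and let $(Bx)_e=x_i-x_j$ for $e=(i,j)$. Define
\[
g(t)=Bx(t),\qquad s_e(t)=\operatorname{sign}(g_e(t))\,\one\{|g_e(t)|>1\}.
\]
Local quasi-consensus means $s(t)=0$. Let $\Pi_t$ be the coordinate projection of $\mathbb R^\Ed$ onto the active edges, and set
\[
B_t=\Pi_tB,\quad L_t=B_t^\top B_t,\quad D_t=I+\diag(L_t),\quad A_t=I-D_t^{-1}L_t .
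\]
These matrices are determined by $s(t)$. The system (\ref{model}) reads
\begin{equation}\label{matrix}
x(t+1)=A_tx(t)+\xi(t+1).
\end{equation}
Put $R_t=2D_t-L_t$ and $S_t=D_t-L_t$. The signless Laplacian $2\diag(L_t)-L_t$ is positive semidefinite, so
\begin{equation}\label{norms}
2I\preceq R_t\preceq2D_t,\qquad\|D_t\|,\ \|L_t\|,\ \|S_t\|\le2\Delta .
\end{equation}
If $h=\Pi_th$, $w=D_t^{-1}B^\top h$ and $\zeta\in\mathbb R^n$, expanding the square gives
\begin{equation}\label{identity}
\begin{split}
\|h\|^2-\|h+B_t(\zeta-w)\|^2&=q_t(w,\zeta),\\
q_t(w,\zeta)&:=w^\top R_tw-2w^\top S_t\zeta-\zeta^\top L_t\zeta .
\end{split}
\end{equation}

We need five lemmas. The first is elementary.

\begin{lem}\label{l:noise}
Let $Z$ be a linear combination of the noises with deterministic coefficient vector $a\ne0$, and let $p=\kappa^3/256$. Then for $u>0$,
\begin{gather*}
P\{|Z|>u\}\le2\exp\big(-u^2/(2\sigma^2\|a\|^2)\big),\\
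P\{Z\ge p\sigma\|a\|\}\ge p,\qquad P\{Z\le-p\sigma\|a\|\}\ge p .
\end{gather*}
\end{lem}

\begin{proof}
Normalize so that $\sigma\|a\|=1$. The first bound is Chernoff's, and it gives $EZ^4\le16$. As $\kappa\le EZ^2\le1$, H\"older's inequality gives $E|Z|\ge\kappa^{3/2}/4$. Thus $EZ_+=EZ_-\ge\kappa^{3/2}/8$. Now apply the Paley-Zygmund inequality to $Z_+$ and $Z_-$ at half their means.
\end{proof}

The next lemma is the core of the paper, and its proof occupies the Appendix. Its hypothesis on $\sigma$ does not involve $n$.

\begin{lem}\label{l:switch}
There is $c_1=c_1(\kappa)\in(0,1/2]$ such that the following holds. Suppose $\sigma\le c_1/\Delta^3$, and let $\theta=\exp(-c_1/(\Delta^4\sigma^2))$. Let $N$ be the number of times $0\le t<T$ with $s(t+1)\ne s(t)$. Then for all $x(0)$ and $T\ge1$,
\[
EN\le C\Delta^2(m+\theta nT).
\]
\end{lem}

The following two lemmas describe periods in which the influence graph stays fixed. Put $\tau=\lceil14\Delta^2n^2\log n\rceil$.

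\begin{lem}\label{l:relax}
For all $x\in\mathbb R^n$ and $k\ge0$,
\[
\|B_tA_t^kx\|\le e^{-k/(4\Delta^2n^2)}\|B_tx\| .
\]
For $k\ge\tau$, the oscillation of $A_t^kx(t)$ on each component of the influence graph at time $t$ is at most $1/(2m)$.
\end{lem}

\begin{proof}
By Cauchy-Schwarz along a path, the oscillation of $x$ on a component is at most $\sqrt n\|B_tx\|$. If $x$ has zero mean on every component, this gives $\|x\|\le n\|B_tx\|$. So the nonzero eigenvalues of $L_t$ are at least $n^{-2}$. Apply (\ref{identity}) with $h=B_tx$ and $\zeta=0$:
\[
\|B_tx\|^2-\|B_tA_tx\|^2\ge2\|D_t^{-1}L_tx\|^2\ge\frac{\|B_tx\|^2}{2\Delta^2n^2}.
\]
This proves the first claim. The second follows from $\|B_tx(t)\|\le\sqrt m$ and $\sqrt{nm}\,n^{-7/2}\le1/(2m)$.
\end{proof}

Let $A$, $D$, $R$ be the matrices corresponding to $s=0$, and put
\[
\zeta(t',t)=\sum_{k=0}^{t-t'-1}A^k\xi(t-k),\qquad 0\le t'<t .
\]
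Let $\mathcal R_{ij}$ be the effective resistance between $i$ and $j$ in $G$. For an edge, $\mathcal R_{ij}\le1$. The link between resistance and noisy linear averaging is known (see \cite{JO}); we need it in the following form.

\begin{lem}\label{l:resist}
The coefficient vector of $\zeta_i(t',t)-\zeta_j(t',t)$, as a linear combination of the noises, has squared norm at most $2\Delta^2\mathcal R_{ij}$. If $t-t'\ge\tau$, the squared norm is at least $\mathcal R_{ij}/4$.
\end{lem}

\begin{proof}
Let $h$ be the unit current flow from $i$ to $j$. Thus $h$ lies in the range of $B$, $\langle h,Bx\rangle=x_i-x_j$ for all $x$, and $\|h\|^2=\mathcal R_{ij}$. The matrix $M=I-BD^{-1}B^\top$ is symmetric and $BA=MB$. With $w_k=D^{-1}B^\top M^kh$ and $l=t-t'$, the squared norm in question is therefore $\sum_{k<l}\|Dw_k\|^2$. By (\ref{norms}),
\[
\tfrac12w_k^\top Rw_k\le\|Dw_k\|^2\le2\Delta^2w_k^\top Rw_k .
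\]
By (\ref{identity}), $\sum_{k<l}w_k^\top Rw_k=\|h\|^2-\|M^lh\|^2$. This is at most $\mathcal R_{ij}$, and by Lemma \ref{l:relax} it is at least $\mathcal R_{ij}/2$ when $l\ge\tau$.
\end{proof}

From now on assume (\ref{small}) with $c\le\min\{c_1/2,1/80\}$, and let $T\le T_1$. Then $\sigma\le c_1/\Delta^3$ and $\theta nT\le\theta T_1^2\le1$. Lemma \ref{l:switch} gives
\begin{equation}\label{EN}
EN\le C\Delta^2m .
\end{equation}

The last lemma controls the diffusion of the components relative to one another. For a component $\mathcal C$ of the influence graph at time $t$, let $\pi_{\mathcal C}$ be the probability vector on $\mathcal C$ proportional to the diagonal of $D_t$. Define
\[
\alpha(t)=\sum_{\mathcal C}k_{\mathcal C}\pi_{\mathcal C},\qquad k_{\mathcal C}=\sum_{i\in\mathcal C}(B^\top s(t))_i\in\mathbb Z .
\]
The vector $\alpha(t)$ is determined by $s(t)$. It satisfies $\alpha(t)^\top A_t=\alpha(t)^\top$ and $\|\alpha(t)\|_1\le\|B^\top s(t)\|_1\le2m$. Since the $k_{\mathcal C}$ are integers, either $\alpha(t)=0$ or $\|\alpha(t)\|\ge n^{-1/2}$.

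\begin{lem}\label{l:diffuse}
Let $U$ be the number of times $0\le t<T$ with $\alpha(t)\ne0$. Then $EU\le C\sqrt{T_0T}$.
\end{lem}

\begin{proof}
Let $F(t)=\langle B^\top s(t),x(t)\rangle=\sum_e|g_e(t)|\one\{|g_e(t)|>1\}$. Opinions in one component differ by at most $n-1$, so
\[
|\langle\alpha(t),x(t)\rangle-F(t)|\le2m(n-1).
\]
Hence $\Phi(t):=\langle\alpha(t),x(t)\rangle+2mn$ is nonnegative, and $\Phi(0)\le m\rho+4mn$. Write
\[
\Phi(t+1)=\Phi(t)+Z_t+b_t,\qquad Z_t=\langle\alpha(t),\xi(t+1)\rangle .
\]
By (\ref{matrix}), $b_t=0$ when $s(t+1)=s(t)$. In general, let $\Xi=\max_i|\xi_i(t+1)|$. Each $g_e$ changes by at most $2+2\Xi$, so $F$ changes by at most $m(3+2\Xi)$. Since $|Z_t|\le2m\Xi$, we get $|b_t|\le4m(n+\Xi)$. Moreover $\Xi\le1+\sum_i(|\xi_i(t+1)|-1)_+$, and each summand has mean at most $2\sigma^2e^{-1/(2\sigma^2)}\le\theta$. By (\ref{EN}),
\[
\begin{split}
\Lambda:=\Phi(0)+E\sum_{t<T}|b_t|&\le\Phi(0)+4m(n+1)EN+4m\theta nT\\
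&\le Cm(\rho+\Delta^2mn).
\end{split}
\]
Put $\lambda=\sqrt n/(\sigma\sqrt T)$. As $m\le\Delta n$, we have $\lambda\Lambda\le C\sqrt{T_0/T}$.

Let $\psi(y)=e^{-\lambda y}$ for $y\ge0$ and $\psi(y)=1-\lambda y$ for $y<0$. This function is convex and $\lambda$-Lipschitz. Put $Y_t=\psi(\Phi(t))\in(0,1]$ and $I_t=\one\{\alpha(t)\ne0\}$. The quantity
\[
\psi(\Phi(t)+Z_t)-Y_t-\psi'(\Phi(t))Z_t
\]
is always nonnegative. If $Z_t\ge p\sigma/\sqrt n$, it equals $Y_t(e^{-\lambda Z_t}-1+\lambda Z_t)$, which is at least $p^2Y_t/(3T)$. Lemma \ref{l:noise} therefore yields
\[
E[Y_{t+1}\mid\F_t]\ge Y_t+\frac{p^3}{3T}Y_tI_t-\lambda E[\,|b_t|\mid\F_t].
\]
Summing and using $1-Y_0\le\lambda\Phi(0)$, we obtain for every $t\le T$
\[
E(1-Y_t)+\frac{p^3}{3T}\sum_{k<t}E[Y_kI_k]\le\lambda\Lambda .
\]
Both terms on the left are nonnegative. Since $I_t\le Y_tI_t+(1-Y_t)$, it follows that $EU\le(3p^{-3}+1)T\lambda\Lambda\le C\sqrt{T_0T}$.
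\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:suff}.}
We may assume $T\ge T_0$, and we note that $T_0\ge\tau$. Consider the blocks of times $[k\tau,(k+1)\tau]$, $k=0,1,\dots$, contained in $[0,T]$. There are at least $T/(2\tau)$ of them. Call a block \emph{quiet} if $s(t)$ is constant on it, and \emph{good} if $s(t)=0$ on it. A block that is not good has at least one of three types:
\begin{itemize}
\item[(a)] it is not quiet;
\item[(b)] it is quiet and $\alpha\ne0$ on it;
\item[(c)] at its first time $t_0$, we have $s(t_0)\ne0$ and $\alpha(t_0)=0$.
\end{itemize}
There are at most $N$ blocks of type (a) and at most $U/\tau$ of type (b).

Consider a block of type (c), and condition on $\F_{t_0}$. If the block is quiet, then
\[
1<\langle B^\top s(t_0),x(t_0+\tau)\rangle=\langle B^\top s(t_0),A_{t_0}^\tau x(t_0)\rangle+Z,
\]
where $Z$ is a linear combination of the later noises with $\F_{t_0}$-measurable coefficients. Because $\alpha(t_0)=0$, the vector $B^\top s(t_0)$ sums to zero on every component. Its $\ell^1$ norm is at most $2m$, so by Lemma \ref{l:relax} the first term on the right is at most $1$. A quiet block thus requires $Z>0$. By Lemma \ref{l:noise}, the block fails to be quiet with conditional probability at least $p$. Hence the expected number of blocks of type (c) is at most $EN/p$.

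By Markov's inequality, (\ref{EN}) and Lemma \ref{l:diffuse},
\begin{equation}\label{nogood}
P\{\text{no block is good}\}\le\frac{2\tau}{T}\Big(C\Delta^2m+\frac{C\sqrt{T_0T}}{\tau}\Big)\le C\sqrt{T_0/T},
\end{equation}
where we used $\Delta^2m\tau\le CT_0$ and $T_0\le T$.

Let $\Omega_0$ be the event that $|\zeta_i(t',t)-\zeta_j(t',t)|\le1/2$ for all $ij\in\Ed$ and all $0\le t'<t\le T_1$. Lemmas \ref{l:noise} and \ref{l:resist}, with $2m\le T_1^2$ and $c\le1/80$, give
\begin{equation}\label{omega}
1-P\{\Omega_0\}\le2mT_1^2e^{-1/(16\Delta^2\sigma^2)}\le1/T_1\le\sqrt{T_0/T}.
\end{equation}
Suppose that $\Omega_0$ occurs and that the block $[t_0,t_0+\tau]$ is good. Let $t_0+\tau<t\le T_1$. If $s$ vanishes on $[t_0,t-1]$, then
\[
x(t)=A^{t-t_0}x(t_0)+\zeta(t_0,t).
\]
The first term has oscillation at most $1/2$ by Lemma \ref{l:relax}, so $s(t)=0$. By induction, $s$ vanishes on $[t_0,T_1]\supset[T,T_1]$. The theorem follows from (\ref{nogood}) and (\ref{omega}).\hfill$\Box$

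\section{A Necessary Condition for Local Quasi-Consensus}\label{s:nec}

We now show that, for bounded degrees, the factor $\sqrt{\log n}$ in (\ref{small}) cannot be replaced by one of smaller order.

\begin{thm}\label{t:nec}
Let the noises be i.i.d.\ $N(0,\sigma^2)$. For every $x(0)$ and $t\ge1$,
\[
P\{d_\Ed(t)\le\epsilon\}\le\exp\Big(-\frac{n}{16\Delta}\,e^{-\epsilon^2/(2\sigma^2)}\Big).
\]
In particular, this is at most $\exp(-\sqrt n/(16\Delta))$ when $\sigma\ge\epsilon/\sqrt{\log n}$.
\end{thm}

\begin{proof}
A maximal matching of $G$ has at least $m/(2\Delta)\ge n/(4\Delta)$ edges. Given $\F_{t-1}$, the differences $x_i(t)-x_j(t)$ along these edges are independent Gaussian variables of variance $2\sigma^2$. Such a variable is most likely to fall in $[-\epsilon,\epsilon]$ when its mean is zero. With $y=\epsilon/(\sqrt2\sigma)$, each edge of the matching is therefore inactive with conditional probability at least
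\[
\frac{2}{\sqrt{2\pi}}\int_y^{y+1}e^{-u^2/2}\,du\ge\frac{2}{\sqrt{2\pi}}e^{-y^2-1}\ge\frac14e^{-y^2}.
\]
Multiplying the complementary probabilities over the matching proves the claim.
\end{proof}

\section{Global Quasi-Consensus}\label{s:global}

Let $t_{\rm cov}$ be the cover time of $G$: the expected time for the simple random walk to visit every vertex, maximized over the starting vertex. Put
\[
\sigma_*=\epsilon\sqrt{m/t_{\rm cov}} .
\]

\begin{thm}\label{t:global}
Under the assumptions of Theorem \ref{t:suff}, for every $1\le t\le T_1$,
\[
P\{d_\V(t)>\epsilon\}\le C\sqrt{T_0/t}+C\Delta\,\sigma/\sigma_* .
\]
If in addition the noises are $N(0,\sigma^2)$, then
\[
P\{d_\V(t)\le\epsilon\}\le C\sqrt{T_0/t}+C(\sigma_*/\sigma)^{2/3}.
\]
\end{thm}

The proof uses three published facts. Let $(\eta_i)_{i\in\V}$ be the Gaussian free field of $G$, that is, the centered Gaussian vector that vanishes at a fixed vertex and satisfies $E(\eta_i-\eta_j)^2=\mathcal R_{ij}$.
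\begin{itemize}
\item[(F1)] The ratio of $t_{\rm cov}$ to $m(E\max_i\eta_i)^2$ lies between two universal positive constants (Ding, Lee and Peres \cite{DLP}).
\item[(F2)] Let $X$ be a centered random vector indexed by $\V$. If each $X_i-X_j$ is sub-Gaussian with variance proxy $a^2\mathcal R_{ij}$, then $E\max X_i\le CaE\max\eta_i$ (Talagrand). If $X$ is Gaussian and $E(X_i-X_j)^2\ge a^2\mathcal R_{ij}$ for all $i,j$, then $E\max X_i\ge aE\max\eta_i$ (Sudakov-Fernique). See \cite[Chapters 7 and 8]{Ver}.
\item[(F3)] The variance of the maximum of a centered Gaussian vector is at most the largest variance of a coordinate \cite[Theorem 5.8]{BLM}.
\end{itemize}

\begin{proof}
Take $\epsilon=1$. We may assume $t\ge2T_0\ge2\tau$. Let $\zeta=\zeta(t-\tau,t)$. Apply Theorem \ref{t:suff} with $T=t-\tau$, and then Lemma \ref{l:relax}. Outside an event of probability $C\sqrt{T_0/t}$ we have $x(t)=A^\tau x(t-\tau)+\zeta$ and
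\[
|d_\V(t)-\osc\zeta|\le1/2 .
\]
Put $\mu=E\osc\zeta$. Lemma \ref{l:resist}, (F1) and (F2), applied to $\pm\zeta$, give $\mu\le C\Delta\sigma/\sigma_*$. The first claim follows from $P\{\osc\zeta>1/2\}\le2\mu$.

For Gaussian noise, the same results give $\mu\ge C^{-1}\sigma/\sigma_*$. Let $\nu^2$ be the largest variance of a difference $\zeta_i-\zeta_j$. If $\mu\ge3$, then (F3) with Chebyshev's inequality, and the bound on the density of that difference, give
\[
P\{\osc\zeta\le3/2\}\le\min\Big\{\frac{4\nu^2}{\mu^2},\frac2\nu\Big\}\le\Big(\frac{4\nu^2}{\mu^2}\Big)^{1/3}\Big(\frac2\nu\Big)^{2/3}\le3\mu^{-2/3}.
\]
The final bound is trivial if $\mu<3$. This proves the second claim.
\end{proof}

\begin{rem}
By standard cover time estimates \cite{AF}, $\sigma_*$ has order $\epsilon/\sqrt n$ on a path and $\epsilon/\log n$ on a two-dimensional torus. It has order $\epsilon/\sqrt{\log n}$ on tori of fixed dimension at least three and on bounded-degree expanders. Every connected graph has $t_{\rm cov}\ge(1-o(1))n\log n$ \cite{Feige}. So for bounded degrees, $\sigma=o(\sigma_*)$ already implies (\ref{small}) for large $n$.
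\end{rem}

\section{Conclusions}\label{s:concl}

Noise-induced agreement in the HK model needs neither all-to-all observation nor an exponentially long wait. On a connected network of bounded degree, with adjacent initial opinions at most $n^2\epsilon$ apart, noise satisfying (\ref{noise}) with $\sigma\le c\epsilon/\sqrt{\log n}$ restores every link in polynomial time with high probability. Here $c$ depends on the degree bound and on $\kappa$.

The critical strength has been located up to a constant depending on $\Delta$, and the matching necessary condition is proved only for Gaussian noise. Bounded noise may allow a larger strength. We have not optimized the powers of $n$ and $\Delta$, and our bounds do not recover the constant critical strength of the complete graph. The proof uses linearity between changes of the influence graph, so it does not cover opinions truncated to $[0,1]$.

\appendix
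\section{Proof of Lemma \ref{l:switch}}

Fix $x(0)$ and $T$, and regard $\xi=(\xi(1),\dots,\xi(T))$ as a vector in $\mathbb R^{nT}$. Put
\[
f(t)=\Pi_tg(t),\qquad v(t)=D_t^{-1}B^\top f(t),\qquad u(t)=\xi(t+1)-v(t),
\]
so that $x(t+1)=x(t)+u(t)$. Let $\varphi(t)=s(t+1)-s(t)$. Let $W_{t,e}=|g_e(t+1)^2-1|$ if $e$ is active at exactly one of the times $t$ and $t+1$, and $W_{t,e}=0$ otherwise. Define
\[
K=\sum_{t<T}\|\varphi(t)\|_1,\qquad J=\sum_{t<T}\|B^\top\varphi(t)\|_1,\qquad W=\sum_{t<T}\sum_eW_{t,e}.
\]
Thus $K$ counts the changes of links, $J$ counts those that do not cancel at a vertex, and $W$ measures the overshoot across the confidence threshold.

A \emph{history} is a sequence $\gamma=(s(0),\dots,s(T))$ produced from $x(0)$ by some $\xi\in\mathbb R^{nT}$. Both $K$ and $J$ are functions of the history. We write $\Gamma$ for the random history of the system.

The first lemma is deterministic. It starts from the truncated quadratic energy used for noise-free HK systems in \cite{RMF,BBCN,BS}.

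\begin{lem}\label{l:energy}
For each history $\gamma$ there is an orthogonal projection $Q_\gamma$ of $\mathbb R^{nT}$, of rank at most $2m+2K+6\Delta J$, such that every $\xi$ producing $\gamma$ satisfies
\[
W+\Delta^{-2}J\le C\big(m+\Delta^2\|Q_\gamma\xi\|^2\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: the energy balance.} Let $H(t)=\sum_e\min\{g_e(t)^2,1\}\in[0,m]$. Comparing edge by edge,
\[
H(t)-H(t+1)=\|f(t)\|^2-\|\Pi_tg(t+1)\|^2+\sum_eW_{t,e}.
\]
Since $\Pi_tg(t+1)=f(t)+B_t(\xi(t+1)-v(t))$, summing (\ref{identity}) gives
\begin{equation}\label{balance}
W+\sum_{t<T}q_t(v(t),\xi(t+1))\le m .
\end{equation}

\emph{Step 2: a linear comparison system.} Fix $\gamma$, and with it all the matrices indexed by $t$. For an arbitrary $\xi\in\mathbb R^{nT}$, define $z(0)=0$ and, for $t<T$,
\begin{gather*}
w(t)=D_t^{-1}B^\top z(t),\qquad\hat z(t)=z(t)+B_t(\xi(t+1)-w(t)),\\
z(t+1)=\Pi_{t+1}\hat z(t).
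\end{gather*}
Let $r$ be the vector consisting of $z(T)$ and of all $\hat z_e(t)$ with $e$ active at time $t$ but not at time $t+1$. It has at most $m+K$ entries. By (\ref{identity}) and telescoping,
\begin{equation}\label{telescope}
\sum_{t<T}q_t(w(t),\xi(t+1))=-\|r\|^2 .
\end{equation}
By (\ref{norms}), for any vectors $w'$ and $\zeta$,
\[
\begin{split}
q_t(w',\zeta)&\ge\tfrac12w'^\top R_tw'+\|w'\|^2-4\Delta\|w'\|\|\zeta\|-2\Delta\|\zeta\|^2\\
&\ge\tfrac12w'^\top R_tw'-6\Delta^2\|\zeta\|^2 .
\end{split}
\]
Write $w=(w(t))_{t<T}$, and let $\mathbf R$ and $\mathbf S$ be the block diagonal matrices with blocks $R_t$ and $S_t$, $t<T$. We obtain
\[
\|r\|^2+\tfrac12\|\mathbf R^{1/2}w\|^2\le6\Delta^2\|\xi\|^2\qquad\text{for all }\xi\in\mathbb R^{nT}.
\]
Hence $r$, $w$ and
\[
\omega:=\mathbf R^{1/2}w-\mathbf R^{-1/2}\mathbf S\xi
\]
are linear functions of $\xi$, determined by $\gamma$, with operator norms at most $C\Delta$.

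\emph{Step 3: the remainder lies in a small subspace.} Now let $\xi$ produce $\gamma$. Put $y(t)=f(t)-z(t)$ and $a(t)=v(t)-w(t)=D_t^{-1}B^\top y(t)$. Then $y(0)=f(0)$ and
\[
y(t+1)=\Pi_{t+1}\big(y(t)-B_ta(t)\big)+\Pi_{t+1}(I-\Pi_t)g(t+1).
\]
The last term is supported on the edges that become active at time $t+1$. So $a=(a(t))_{t<T}$ is the image of at most $m+K$ real numbers under a linear map determined by $\gamma$. Consequently $\mathbf R^{1/2}a$ lies in a subspace of dimension at most $m+K$ that depends only on $\gamma$. Let $\omega'$ be the orthogonal projection of $\omega$ onto this subspace. Expanding $q_t$ and using (\ref{telescope}),
\[
\begin{split}
\sum_{t<T}q_t(v(t),\xi(t+1))&=\|\mathbf R^{1/2}a\|^2+2\langle\mathbf R^{1/2}a,\omega'\rangle-\|r\|^2\\
&\ge\tfrac12\|\mathbf R^{1/2}a\|^2-2\|\omega'\|^2-\|r\|^2 .
\end{split}
\]
With (\ref{balance}) and $\mathbf R\succeq2I$, this gives
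\begin{equation}\label{Wa}
W+\|a\|^2\le m+2\|\omega'\|^2+\|r\|^2 .
\end{equation}

\emph{Step 4: changes that do not cancel cause motion.} Let $\chi$ be coordinatewise truncation to $[-1,1]$. Then $s(t)=\chi(g(t))-f(t)$, so
\[
B^\top\varphi(t)=D_tv(t)-D_{t+1}v(t+1)+B^\top\big(\chi(g(t+1))-\chi(g(t))\big).
\]
The entries on the left are integers, and $\chi$ is $1$-Lipschitz. Therefore
\[
\begin{split}
|(B^\top\varphi(t))_i|&\le(B^\top\varphi(t))_i^2\\
&\le C\Delta^2\big(v_i(t)^2+v_i(t+1)^2+u_i(t)^2\big)+C\Delta\sum_{j:\,ij\in\Ed}u_j(t)^2 .
\end{split}
\]
Sum this over the pairs $(i,t)$ with $t\le T-2$ and $(B^\top\varphi(t))_i\ne0$. Let $X$ consist of these pairs, together with the corresponding $(i,t+1)$ and $(j,t)$, $ij\in\Ed$. The set $X$ depends only on $\gamma$, and $|X|\le(\Delta+2)J\le3\Delta J$. Each $(j,t)$ occurs in at most $\Delta$ of the neighbor sums, and the time $T-1$ contributes at most $4m$ to $J$. Using $u(t)=\xi(t+1)-v(t)$ and $v=a+w$, we find
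\begin{equation}\label{Jbound}
J\le4m+C\Delta^2\big(\|a\|^2+\|r'\|^2\big),\qquad r':=\big(w_j(t),\xi_j(t+1)\big)_{(j,t)\in X}.
\end{equation}

The linear map $\xi\mapsto(r,\omega',r')$ is determined by $\gamma$. Its norm is at most $C\Delta$ and its rank is at most $2m+2K+6\Delta J$. Let $Q_\gamma$ be the orthogonal projection onto the orthogonal complement of its kernel. The lemma follows from (\ref{Wa}) and (\ref{Jbound}).
\end{proof}

The projection $Q_\Gamma$ is selected by the noise itself. We handle this with a weighted union bound over subspaces, a device from statistical model selection \cite{BM}.

\begin{lem}\label{l:entropy}
We have $N\le J/2$. Moreover, for every $\theta\in(0,1]$,
\[
E\|Q_\Gamma\xi\|^2\le C\sigma^2\Big(m+\theta nT+\log(2\Delta)\,EK+\big(\Delta+\log\tfrac1\theta\big)EJ\Big).
\]
\end{lem}

\begin{proof}
The value $s_e$ is a nondecreasing function of $g_e$. Hence $\varphi_e(t)\ne0$ implies $\varphi_e(t)(Bu(t))_e>0$. Replace each edge $e$ by $|\varphi_e(t)|$ arcs pointing to the endpoint with the larger value of $u(t)$. The resulting multigraph has no directed cycle, and its in-degree minus out-degree at $i$ is $(B^\top\varphi(t))_i$. By flow decomposition, its arcs split into exactly $\|B^\top\varphi(t)\|_1/2$ nontrivial directed paths. In particular, $N\le J/2$.

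Since $s(0)$ is fixed, a history is thus determined by a multiset of $J/2$ pairs (time, directed path) of total length $K$. There are at most $nT\Delta^k$ pairs of length $k\ge1$. Give each of them the weight $\theta(2\Delta)^{-k}\le1/2$, so that the total weight is at most $\theta nT$. Summing the products of the weights over all multisets, and using $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$, we get
\begin{equation}\label{kraft}
\sum_\gamma\theta^{J(\gamma)/2}(2\Delta)^{-K(\gamma)}\le e^{2\theta nT}.
\end{equation}

Let $Q$ be a fixed orthogonal projection, and let $\eta$ be a standard Gaussian vector in $\mathbb R^{nT}$ independent of $\xi$. As in \cite{HKZ}, condition (\ref{noise}) gives
\[
Ee^{\|Q\xi\|^2/(4\sigma^2)}=Ee^{\langle Q\eta,\xi\rangle/(\sqrt2\sigma)}\le Ee^{\|Q\eta\|^2/4}=2^{(\rank Q)/2}.
\]
Put $\ell(\gamma)=\frac J2\log\frac1\theta+K\log(2\Delta)+\rank Q_\gamma$. By (\ref{kraft}),
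\[
E\exp\Big(\frac{\|Q_\Gamma\xi\|^2}{4\sigma^2}-\ell(\Gamma)\Big)\le\sum_\gamma e^{-\ell(\gamma)}Ee^{\|Q_\gamma\xi\|^2/(4\sigma^2)}\le e^{2\theta nT}.
\]
Jensen's inequality gives $E\|Q_\Gamma\xi\|^2\le4\sigma^2(E\ell(\Gamma)+2\theta nT)$. It remains to insert the bound on the rank.
\end{proof}

A long path of simultaneous changes contributes much to $K$ and little to $J$. The next lemma controls such cancellations by resampling one noise at a time, as in the Efron-Stein argument (see \cite{BLM}).

\begin{lem}\label{l:resample}
If $32\Delta^2\sigma^2\le p$, then $EK\le C(\Delta\,EJ+\sigma^{-1}EW)$.
\end{lem}

\begin{proof}
Fix $t$ and $e=(i,j)$. All probabilities below are conditional on $\F_t$. Put
\[
\beta=P\{\varphi_e(t)\ne0\},\qquad\beta_i=P\{(B^\top\varphi(t))_i\ne0\}.
\]

\emph{Case 1: $\beta\le1-p/2$.} Replace $\xi_i(t+1)$ by an independent copy, and then do the same for $\xi_j(t+1)$. The final value of $s_e(t+1)$ is an independent copy of the original one. The two differ with probability at least $2\beta(1-\beta)\ge p\beta$.

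Every term $B_{e'i}s_{e'}(t+1)$ of $(B^\top s(t+1))_i$ is nondecreasing in $\xi_i(t+1)$. So if the first replacement changes $s_e(t+1)$, it changes $(B^\top\varphi(t))_i$, which must then be nonzero before or after the replacement. This has probability at most $2\beta_i$. The same reasoning applies to the second replacement at $j$. Hence $p\beta\le2\beta_i+2\beta_j$.

\emph{Case 2: $\beta>1-p/2$.} Write $g_e(t+1)=\mu+Z$, where
\[
\mu=g_e(t)-v_i(t)+v_j(t),\qquad Z=\xi_i(t+1)-\xi_j(t+1).
\]
Reversing $e$ if necessary, assume $\mu\ge0$. Let $\Omega_1$ be the event $\{Z\ge p\sigma\}$ if $\mu\ge1$, and $\{Z\le-p\sigma\}$ if $\mu<1$. By Lemma \ref{l:noise} and Chebyshev's inequality, the event
\[
\Omega_1\cap\{\varphi_e(t)\ne0\}\cap\{|Z|\le1/(2\Delta)\}
\]
has probability at least $p-p/2-8\Delta^2\sigma^2\ge p/4$.

Each $|v_k(t)|$ is at most $\Delta/(\Delta+1)\le1-1/(2\Delta)$. On the event above we therefore have $|g_e(t+1)-g_e(t)|<2$, so $s_e$ does not jump between $1$ and $-1$. Thus $e$ is active at exactly one of the two times. Also, either $g_e(t+1)\ge1+p\sigma$ or $-1/2\le g_e(t+1)\le1-p\sigma$. In both situations $W_{t,e}\ge p\sigma$. Hence $E[W_{t,e}\mid\F_t]\ge p^2\sigma/4$.

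In either case,
\[
\beta\le\frac2p(\beta_i+\beta_j)+\frac4{p^2\sigma}E[W_{t,e}\mid\F_t].
\]
Now use $|\varphi_e(t)|\le2$ and $\beta_i\le E[\,|(B^\top\varphi(t))_i|\mid\F_t]$, sum over $e$ and $t$, and take expectations.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{l:switch}.}
Take $c_1$ with $32c_1^2\le p$; the constants $C$ below do not depend on $c_1$. Put $Y=EW+\Delta^{-2}EJ$, which is finite by Lemma \ref{l:energy}. Then $EJ\le\Delta^2Y$. Since $\Delta^3\le1/\sigma$, Lemma \ref{l:resample} gives $EK\le CY/\sigma$. By Lemmas \ref{l:energy} and \ref{l:entropy},
\[
Y\le C(m+\theta nT)+C\Big(\Delta^2\sigma\log(2\Delta)+\Delta^5\sigma^2+\Delta^4\sigma^2\log\frac1\theta\Big)Y .
\]
For $\sigma\le c_1/\Delta^3$ and $\theta=\exp(-c_1/(\Delta^4\sigma^2))$, each of the three terms in the large parentheses is at most $c_1$. Choose $c_1$ so small that $3Cc_1\le1/2$. Then $Y\le C(m+\theta nT)$, and
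\[
EN\le\tfrac12EJ\le\tfrac12\Delta^2Y\le C\Delta^2(m+\theta nT).
\]
This proves the lemma.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{HK}
R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artificial Societies and Social Simulation}, vol.5, no.3, 2002.

\bibitem{Mas}
M. M\"as, A. Flache, and D. Helbing, Individualization as driving force of clustering phenomena in humans, \emph{PLoS Comput. Biol.}, vol.6, e1000959, 2010.

\bibitem{Pineda}
M. Pineda, R. Toral, and E. Hern\'andez-Garc\'ia, The noisy Hegselmann-Krause model for opinion dynamics, \emph{Eur. Phys. J. B}, vol.86, 490, 2013.

\bibitem{SCH}
W. Su, G. Chen, and Y. Hong, Noise leads to quasi-consensus of Hegselmann-Krause opinion dynamics, \emph{Automatica}, vol.85, pp.448-454, 2017. arXiv:1512.05058.

\bibitem{SGCC}
W. Su, J. Guo, X. Chen, and G. Chen, Noise-induced synchronization of Hegselmann-Krause dynamics in full space, \emph{IEEE Trans. Autom. Control}, vol.64, pp.3804-3808, 2019.

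\bibitem{CSDH}
G. Chen, W. Su, S. Ding, and Y. Hong, Heterogeneous Hegselmann-Krause dynamics with environment and communication noise, arXiv:1912.10753, 2019.

\bibitem{SJYC}
W. Su, M. Jiang, Y. Yu, and G. Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann-Krause dynamics, arXiv:2507.08900, 2025.

\bibitem{WLEC}
C. Wang, Q. Li, W. E, and B. Chazelle, Noisy Hegselmann-Krause systems: phase transition and the 2R-conjecture, \emph{J. Stat. Phys.}, vol.166, pp.1209-1225, 2017.

\bibitem{GPY}
J. Garnier, G. Papanicolaou, and T.-W. Yang, Consensus convergence with stochastic effects, \emph{Vietnam J. Math.}, vol.45, pp.51-75, 2017.

\bibitem{Fortunato}
S. Fortunato, On the consensus threshold for the opinion dynamics of Krause-Hegselmann, \emph{Int. J. Mod. Phys. C}, vol.16, pp.259-270, 2005.

\bibitem{BS}
A. Bhattacharyya and K. Shiragur, How friends and non-determinism affect opinion dynamics, arXiv:1503.01720, 2015.

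\bibitem{PFT}
R. Parasnis, M. Franceschetti, and B. Touri, On the convergence properties of social Hegselmann-Krause dynamics, arXiv:1909.03485, 2019.

\bibitem{XBK}
L. Xiao, S. Boyd, and S.-J. Kim, Distributed average consensus with least-mean-square deviation, \emph{J. Parallel Distrib. Comput.}, vol.67, pp.33-46, 2007.

\bibitem{JO}
A. Jadbabaie and A. Olshevsky, Scaling laws for consensus protocols subject to noise, \emph{IEEE Trans. Autom. Control}, vol.64, pp.1389-1402, 2019.

\bibitem{DLP}
J. Ding, J. R. Lee, and Y. Peres, Cover times, blanket times, and majorizing measures, \emph{Ann. of Math.}, vol.175, pp.1409-1471, 2012.

\bibitem{Ver}
R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{BLM}
S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{AF}
D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, monograph, 2002.

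\bibitem{Feige}
U. Feige, A tight lower bound on the cover time for random walks on graphs, \emph{Random Structures Algorithms}, vol.6, pp.433-438, 1995.

\bibitem{RMF}
M. Roozbehani, A. Megretski, and E. Frazzoli, Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms, \emph{Proc. 47th IEEE Conference on Decision and Control}, 2008.

\bibitem{BBCN}
A. Bhattacharyya, M. Braverman, B. Chazelle, and H. L. Nguyen, On the convergence of the Hegselmann-Krause system, \emph{Proc. ITCS}, 2013. arXiv:1211.1909.

\bibitem{BM}
L. Birg\'e and P. Massart, Gaussian model selection, \emph{J. Eur. Math. Soc.}, vol.3, pp.203-268, 2001.

\bibitem{HKZ}
D. Hsu, S. M. Kakade, and T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, \emph{Electron. Commun. Probab.}, vol.17, no.52, 2012.

\end{thebibliography}
\end{document}
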